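\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\calH{\mathcal{H}}
\def\calN{\mathcal{N}}
\def\lin{\mathit{lin}}
\def\rmi{\mathrm{i}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\renyi}{\mathcal{D}_{R,\alpha}}
\newcommand{\opt}{\epsilon^{*}_{\alpha,r}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Capacity Bounded R\'enyi Privacy Composes Logarithmically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacity bounded differential privacy, due to Chaudhuri, Imola and Machanavajjhala, measures privacy loss against adversaries drawn from a fixed class of functions. Its composition theorem charges $k\epsilon$ for $k$ releases with parameter $\epsilon$. We show that for every R\'enyi order $\alpha>1$, under the same hypotheses and against the same adversaries, the worst-case cost is $\Theta(\log k)$. For $\alpha\ge2$ we determine the optimal composed parameter to within an additive $1$, uniformly in $\alpha$, in $k$ and in the individual parameters, and to within $o(1)$ when the parameters are equal and $k\to\infty$. Adversaries who may also multiply functions of up to $r$ releases raise the leading term by exactly a factor of $r$. We further show that fully adaptive composition, which was left open, is impossible, and that the privacy parameter of the Matrix Mechanism against linear adversaries has a bound independent of the dimension.
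\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits what any observer can learn about one person from the output of an algorithm. A dataset is seldom used only once, so the value of a privacy definition depends on how quickly its guarantee decays over repeated releases. For R\'enyi differential privacy~\cite{Mironov} the parameters add, and this cannot be improved. For approximate differential privacy the optimal rule is also known~\cite{KOV,MV}.

Chaudhuri, Imola and Machanavajjhala~\cite{CIM} proposed a relaxation in which the adversary must use a function from a class $\calH$. Their sequential composition theorem~\cite[Theorem 4]{CIM} states that mechanisms with parameters $\epsilon_i$ against classes $\calH_i$ together have parameter $\sum_i\epsilon_i$ against $\calH_1+\dots+\calH_k$. Later work on restricted divergences has given optimal Pinsker-type inequalities~\cite{AH} and data processing inequalities for regularized R\'enyi divergences~\cite{Birrell}. To our knowledge, however, the additive rule is still the best composition theorem for this definition. It is the same rule that holds against unrestricted adversaries, and so it draws no benefit from the restriction.

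In this paper we show that the benefit is exponential. For every order $\alpha\ge 2$, with $\beta=\alpha/(\alpha-1)$, the best parameter $\epsilon^*$ that can be guaranteed for the combined release satisfies
\begin{equation}\label{eq:intro}
0\;\le\;\epsilon^*-\frac{\beta}{2}\log\Big(1+\sum_{i=1}^k\big(e^{2\epsilon_i/\beta}-1\big)\Big)\;\le\;\frac{\beta}{2}\;\le\;1 .
\end{equation}
For example, take $10^4$ releases with $\epsilon_i=0.01$ at order $\alpha=10$. The additive rule gives $100$, while $\epsilon^*$ lies between $2.89$ and $3.45$. We prove logarithmic upper and lower bounds for $1<\alpha<2$ as well. The results extend to stronger adversaries, including all polynomials of degree $r$ in the joint output, and for $\alpha\ge2$ we identify the constant term as $k\to\infty$.

We next turn to adaptive composition, which~\cite{CIM} poses as an open question. In general it fails: two mechanisms with parameter $0$ can combine to have parameter $\infty$. If the adaptivity is itself capacity bounded, then the additive rule holds and is exactly optimal. Finally, we revisit the Laplace, Gaussian and Matrix mechanisms against linear adversaries. We remove a factor exponential in the dimension from the bounds of~\cite{CIM}, and correct those bounds in a range where they do not hold.

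The main difficulty is that only the order $\alpha=2$ has a Hilbert space structure. At that order the restricted divergence is a reparametrization of the advantage studied in the low-degree method~\cite{Hopkins,KWB}, and our formula is essentially Kunisky's expression for the coordinate advantage~\cite[Theorem 3.5]{Kunisky}, which rests on orthogonality. The new content is at the other orders. For $\alpha>2$ we deform a product of signed densities along a circle in the complex plane on which its $L^\alpha$ norm is easy to control, and then extrapolate. Two classical ideas enter here. Riesz products with imaginary coefficients go back to Salem and Zygmund~\cite{SZ}. Chebyshev extrapolation for low-degree functions is used by Eskenazis and Ivanisvili~\cite{EI}, who trace the approach to Figiel. For the sum class, Rosenthal's inequality~\cite{Rosenthal} could replace this step at the price of an error that grows with $\alpha$. Our reduction to densities adapts the duality of Liu and Chaudhuri~\cite{LC}, and the related problem of minimizing an $L^p$ norm under marginal constraints is studied in~\cite{GMZ}.

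\section{Preliminaries}

\subsection{Divergences and their Variational Forms}

Throughout, $\alpha\in(1,\infty)$ is the order, $\beta=\alpha/(\alpha-1)$ is its conjugate exponent, and logarithms are natural. We use the definitions of~\cite{CIM} unchanged. Let $f(t)=(|t|^\alpha-1)/(\alpha^2-\alpha)$, whose Fenchel conjugate is
\[
f^*(s)=\sup_{t\in\bbR}\big(st-f(t)\big)=\frac{|(\alpha-1)s|^\beta}{\alpha}+\frac1{\alpha^2-\alpha}.
\]
For a class $\calH$ of real functions, the restricted $\alpha$-divergence and the restricted R\'enyi divergence are
\[
\dist^\calH_\alpha(P,Q)=\sup_{h\in\calH}\big(\bbE_P[h]-\bbE_Q[f^*(h)]\big),
\qquad
\renyi^\calH(P,Q)=\frac{\log\big(1+\alpha(\alpha-1)\dist_\alpha^\calH(P,Q)\big)}{\alpha-1}.
\]
We write $\|\cdot\|_q$ for the norm of $L^q(Q)$, and set
\[
N^\calH(P,Q)=\exp\big(\renyi^\calH(P,Q)/\beta\big).
\]
When $\calH$ is a linear space, $N^\calH(P,Q)$ is the least $N$ such that $|\bbE_P[h]|\le N\|h\|_\beta$ for all $h\in\calH$ (Lemma~\ref{lem:dual} in the Appendix).

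We assume that the functions in each class have finite $\beta$-th moments under the distributions being compared. For sums of classes, as in~\cite{CIM}, this loses nothing. The proofs use only $P$-integrability and $\beta$-th moments under $Q$. A function outside $L^\beta(Q)$ contributes $-\infty$ to the supremum, and a sum of independent terms lies in $L^\beta(Q)$ only if every term does.

\subsection{Privacy}

Two datasets are \emph{neighbors} if they differ in the data of one person.

\begin{definition}[Capacity bounded R\'enyi privacy~\cite{CIM}]
A mechanism $A$ is \emph{$(\calH,\alpha)$-private with parameter $\epsilon$} if $\renyi^\calH(A(D),A(D'))\le\epsilon$ for all neighbors $D,D'$.
\end{definition}

We write $\lin$ for the class of affine functions on a Euclidean space.

\section{Adversaries for a Combined Release}

Let $A_1,\dots,A_k$ be run on the same dataset with independent coins, and let $\calH_i$ be a class of functions of the output $x_i$ of $A_i$. We grade adversaries by the number of outputs that may interact.

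\begin{definition}[Adversaries of degree $r$]\label{def:degree}
If every $\calH_i$ is convex and contains the constant functions, let
\[
\calH^{(1)}=\{h_1(x_1)+\dots+h_k(x_k) : h_i\in\calH_i\}.
\]
If every $\calH_i$ is a linear space containing the constant functions and $r\ge2$, let
\[
\calH^{(r)}=\operatorname{span}\Big\{\prod_{i\in I}h_i(x_i): |I|\le r,\ h_i\in\calH_i\Big\}.
\]
\end{definition}

The case $r=1$ covers the setting of~\cite[Theorem 4]{CIM}, since a translation invariant class with one constant function has all of them. Larger $r$ goes beyond that setting. For instance, if each $\calH_i$ consists of the polynomials of degree at most $r$, then $\calH^{(r)}$ contains every polynomial of degree at most $r$ in $(x_1,\dots,x_k)$.

\begin{definition}[Optimal composed parameter]
For $\epsilon_1,\dots,\epsilon_k>0$, let $\opt(\epsilon_1,\dots,\epsilon_k)$ be the least $\epsilon$ with the following property. For all classes as in Definition~\ref{def:degree}, whenever each $A_i$ is $(\calH_i,\alpha)$-private with parameter $\epsilon_i$, the release $(A_1,\dots,A_k)$ is $(\calH^{(r)},\alpha)$-private with parameter $\epsilon$.
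\end{definition}

\section{Composition Properties}

We now state the main results. Their proofs are in Appendices~\ref{app:tools} and~\ref{app:composition}.

\paragraph{Sequential Composition.} The answer is expressed through the truncated product
\[
S_r(v_1,\dots,v_k)=\sum_{I\subseteq[k],\ |I|\le r}\ \prod_{i\in I}v_i ,
\]
where the empty product is $1$. Thus $S_1(v)=1+\sum_iv_i$ and $S_k(v)=\prod_i(1+v_i)$.

\begin{theorem}[Logarithmic Composition]\label{thm:main}
Let $\alpha>1$, $r\ge1$ and $\epsilon_1,\dots,\epsilon_k>0$. Put $p=\min(\alpha,2)$ and $v_i=e^{p\epsilon_i/\beta}-1$. Then
\[
\frac\beta p\log S_r(v)\;\le\;\opt(\epsilon_1,\dots,\epsilon_k)\;\le\;
\min\Big\{\sum_{i=1}^k\epsilon_i,\ \ \frac\beta p\log\big(C\,S_r(v)\big)\Big\},
\]
where
\[
C=\begin{cases}
e & \text{if }\alpha>2\text{ and }r=1,\\
r4^r & \text{if }\alpha>2\text{ and }r\ge2,\\
1 & \text{if }\alpha=2,\\
2\cdot6^r & \text{if }1<\alpha<2.
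\end{cases}
\]
The lower bound holds already for real-valued mechanisms with $\calH_i=\lin$.
\end{theorem}

The case $r=1$, $\alpha\ge2$ gives~\eqref{eq:intro}. For equal parameters, and with $\alpha$, $r$ and $\epsilon$ fixed, the theorem yields
\[
\opt(\epsilon,\dots,\epsilon)=\frac{\max(1,\alpha/2)}{\alpha-1}\;r\log k+O(1)\qquad(k\to\infty).
\]
The gain over the additive rule appears when the total budget is not small. As $\sum_i\epsilon_i\to0$ the lower bound is $(1-o(1))\sum_i\epsilon_i$, so no first-order gain is possible in that regime.

\paragraph{The Constant Term.} For $\alpha\ge2$ we can evaluate the $O(1)$ above. Let $G$ be a standard Gaussian variable and define
\[
c_{r,\beta}=\min\big\{(\bbE|\pi(G)|^\beta)^{1/\beta}:\pi\text{ a real monic polynomial of degree }r\big\}.
\]
In particular, $c_{1,\beta}=(\bbE|G|^\beta)^{1/\beta}$ and $c_{r,2}=\sqrt{r!}$.

\begin{theorem}[Exact Asymptotics]\label{thm:asymptotic}
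Fix $\alpha\ge2$, $r\ge1$ and $\epsilon>0$. For $k$ releases, as $k\to\infty$,
\[
\opt(\epsilon,\dots,\epsilon)=\frac{\beta r}{2}\log\big(k(e^{2\epsilon/\beta}-1)\big)-\beta\log c_{r,\beta}+o(1).
\]
\end{theorem}

We remark on the scope of these theorems. They have no analogue for the KL divergence, where the Gaussian mechanism already makes the additive rule tight against linear adversaries. They also rely on the conjugate $f^*$ being taken over all of $\bbR$, as it is in~\cite{CIM}. If one instead sets $f=\infty$ on the negative axis, as in~\cite{LC}, then $\|h\|_\beta$ is replaced by $\|\max(h,0)\|_\beta$. That defines a larger divergence, which does not compose logarithmically. Indeed, for $P=\calN(1,1)^{\otimes k}$ and $Q=\calN(0,1)^{\otimes k}$, the test function $h=1+k^{-1/2}\sum_i(x_i-1)$ shows that it is $\Omega(k)$.

\paragraph{Adaptive Composition.} Suppose now that the $j$-th output is $y_j=A_j(D,y_1,\dots,y_{j-1})$. Assume that $A_j$ is $(\calH_j,\alpha)$-private with parameter $\epsilon_j$ for each fixed history, and that every $\calH_j$ is a linear space containing the constants. We say that the \emph{adaptivity is capacity bounded} if, for all $j\ge2$, all $D$ and all $h\in\calH_j$, the function
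\[
(y_1,\dots,y_{j-1})\mapsto\bbE\big[h(A_j(D,y_1,\dots,y_{j-1}))\big]
\]
belongs to $\calH_1+\dots+\calH_{j-1}$. For linear adversaries, this says that the mean of each output is affine in the earlier outputs.

\begin{theorem}[Adaptive Composition]\label{thm:adaptive}
Let $\alpha>1$.
\begin{enumerate}
\item[(a)] With unrestricted adaptivity, there is an example with $k=2$, $\calH_1=\calH_2=\lin$ and $\epsilon_1=\epsilon_2=0$ in which $(y_1,y_2)$ has no finite parameter against $\calH^{(1)}$. The same holds for the restricted KL divergence.
\item[(b)] If the adaptivity is capacity bounded, then $(y_1,\dots,y_k)$ is $(\calH^{(1)},\alpha)$-private with parameter $\sum_j\epsilon_j$.
\item[(c)] For all $\epsilon_1,\dots,\epsilon_k>0$, the parameter in (b) is attained by an example with $\calH_j=\lin$.
\end{enumerate}
\end{theorem}

The worst-case cost of $k$ releases is therefore logarithmic without adaptivity, linear with capacity bounded adaptivity, and infinite in general.

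\section{Privacy Mechanisms}

For specific noise distributions, a direct argument gives explicit bounds against linear adversaries. Let
\[
\Psi_\alpha(t)=\tfrac12\big((1+t)^\alpha+|1-t|^\alpha\big)\le(1+t)^\alpha\qquad(t\ge0).
\]
Table~\ref{tab} compares the results with those of~\cite{CIM}. The proofs are in Appendix~\ref{app:mechanisms}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Mechanism & Stated in~\cite{CIM} & This paper\\\hline
Laplace, $d$ dimensions & $1+2^{d(\alpha-1)}(\epsilon|u|_\alpha)^\alpha$ & $\Psi_\alpha(\epsilon|u|_2)$\\\hline
Gaussian, $d$ dimensions & $1+2^{d(\alpha-1)}(\pi/2)^{(\alpha-1)/2}(|u|_\alpha/\sigma)^\alpha$ & $\Psi_\alpha(\sqrt{\pi/2}\,|u|_2/\sigma)$\\\hline
Matrix, $s$ strategy queries & $1+2^{s(\alpha-1)}\epsilon^\alpha$ & $\Psi_\alpha(\epsilon)$\\\hline
\end{tabular}
\caption{Upper bounds on $\exp((\alpha-1)\renyi^\lin)$. Here $u$ is the change in the true answer between neighbors, and $|u|_q$ is its $\ell_q$ norm.}\label{tab}
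\end{table}

\paragraph{Laplace and Gaussian Mechanisms.} The two mechanisms admit a common bound, in terms of the Euclidean sensitivity alone.

\begin{theorem}\label{thm:noise}
Let $X\in\bbR^d$ have i.i.d.\ coordinates with law $Lap(0,1/\epsilon)$ or $\calN(0,\sigma^2)$. Let $u\in\bbR^d$ and $t=|u|_2/\bbE|X_1|$. For all $\alpha>1$,
\[
\renyi^\lin(X+u,X)\le\frac{\log\Psi_\alpha(t)}{\alpha-1}.
\]
For $\alpha\ge2$ we also have $\renyi^\lin(X+u,X)\ge\frac\beta2\log(1+|u|_2^2/\bbE X_1^2)$, and the two bounds differ by at most $\log3$.
\end{theorem}

The lower bound shows that the middle column of Table~\ref{tab} cannot hold when $\alpha>2$ and the noise is large: the true value exceeds $1$ by a term that is at least quadratic in $t$. For instance, the one-dimensional Laplace mechanism with $u=1$, $\epsilon=0.1$ and $\alpha=3$ has $\exp(2\renyi^\lin)\ge1.005^{3/2}>1.007$, whereas the stated bound is $1.004$. We do not use those bounds.

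\paragraph{Matrix Mechanism.} Let $x\in\bbR^n$ be a vector of counts, with neighbors differing by $1$ in one coordinate. Let $W$ be a query matrix and $A\in\bbR^{s\times n}$ a strategy matrix whose largest column $\ell_1$ norm is $\|A\|_1$. The Matrix Mechanism~\cite{Li} releases $WA^\dagger(Ax+\|A\|_1X)$, where $X$ has $s$ i.i.d.\ $Lap(0,1/\epsilon)$ coordinates. The parameter given in~\cite[Theorem 5]{CIM} grows like $s\log2$. In fact the worst case is one-dimensional.

\begin{corollary}[Matrix Mechanism]\label{cor:matrix}
For all $W$, $A$ and $\alpha>1$, the Matrix Mechanism is $(\lin,\alpha)$-private with parameter
\[
L_\alpha(\epsilon):=\renyi^\lin\big(Lap(1,1/\epsilon),Lap(0,1/\epsilon)\big)\le\frac{\log\Psi_\alpha(\epsilon)}{\alpha-1}\le\beta\log(1+\epsilon).
\]
The value $L_\alpha(\epsilon)$ is attained when $W=A=I$.
\end{corollary}

\section{Conclusion}

Against the adversaries for which composition was originally stated, capacity bounded R\'enyi privacy decays logarithmically in the number of releases. The leading term is now known for every order and every degree of interaction, and so is the constant term when $\alpha\ge2$. The improvement is specific to non-adaptive composition.

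Some questions remain. For $\alpha\ne2$ we do not have the exact optimum at finite $k$. For $\alpha<2$ we have not identified the constant term, and the additive gap $\log(C)/(\alpha-1)$ in Theorem~\ref{thm:main} is not uniform as $\alpha\to1$.

\clearpage
\appendix

\section{Duality and a Product Inequality}\label{app:tools}

We repeatedly use the identity
\begin{equation}\label{eq:young}
\sup_{t\ge0}\big(\alpha xt-(\alpha-1)t^\beta\big)=x^\alpha\qquad(x\ge0).
\end{equation}
Part (c) of the next lemma is a version of the duality in~\cite{LC} for signed densities and unbounded functions.

\begin{lemma}\label{lem:dual}
Let $\calH$ contain the constant functions, and write $N=N^\calH(P,Q)$.
\begin{enumerate}
\item[(a)] $N^\alpha=\sup_{g\in(\alpha-1)\calH}\big(\alpha\bbE_P[g]-(\alpha-1)\|g\|_\beta^\beta\big)$.
\item[(b)] If $\calH$ is a linear space, then $N$ is the least constant such that $|\bbE_P[h]|\le N\|h\|_\beta$ on $\calH$, with $N=\infty$ if there is none.
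\item[(c)] If $\calH$ is convex and $N<\infty$, then there are a real $w\in L^\alpha(Q)$ and $\delta\ge0$ such that $\bbE_Q[w]=1$, $\|w\|_\alpha^\alpha+\delta\le N^\alpha$, and
\begin{equation}\label{eq:witness}
\alpha\bbE_P[g]\le\alpha\bbE_Q[wg]+\delta\qquad\text{for all }g\in(\alpha-1)\calH.
\end{equation}
If moreover $\calH$ is a linear space, then $\bbE_P[h]=\bbE_Q[wh]$ for all $h\in\calH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\alpha/\beta=\alpha-1$, we have $N^\alpha=1+\alpha(\alpha-1)\dist_\alpha^\calH(P,Q)$. Substituting the formula for $f^*$ and $g=(\alpha-1)h$ gives (a). Part (b) follows by optimizing over real multiples of $g$ and applying~\eqref{eq:young}.

For (c), consider the following subsets of $L^\beta(Q)\times\bbR$:
\[
\{(g,t):t>(\alpha-1)\|g\|_\beta^\beta+N^\alpha\}
\qquad\text{and}\qquad
\{(g,\alpha\bbE_P[g]):g\in(\alpha-1)\calH\}.
\]
Both are convex, the first is open, and they are disjoint by (a). By the Hahn--Banach theorem a closed hyperplane separates them. It is not vertical, because the first set projects onto all of $L^\beta(Q)$. It is therefore the graph of $g\mapsto\alpha\bbE_Q[wg]+\delta$ for some $w\in L^\alpha(Q)$ and $\delta\in\bbR$. This gives~\eqref{eq:witness}, together with
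\[
\alpha\bbE_Q[wg]-(\alpha-1)\|g\|_\beta^\beta+\delta\le N^\alpha\qquad\text{for all }g\in L^\beta(Q).
\]
Taking the supremum over $g$ and using~\eqref{eq:young} yields $\|w\|_\alpha^\alpha+\delta\le N^\alpha$. Constant functions in~\eqref{eq:witness} force $\bbE_Q[w]=1$ and $\delta\ge0$. If $\calH$ is a linear space, apply~\eqref{eq:witness} to all real multiples of $h$ to get the last claim.
\end{proof}

Say that a function on a product space has \emph{coordinate degree at most $r$} if it is a finite sum of real $L^\beta$ functions, each depending on at most $r$ coordinates. Let $T_r$ be the Chebyshev polynomial, defined by $T_r(\cos\varphi)=\cos r\varphi$. We use its extremal property~\cite[p.~235]{BE}: every real polynomial $U$ of degree at most $r$ satisfies
\begin{equation}\label{eq:cheb}
|U(1)|\le T_r(1/\rho)\max_{|x|\le\rho}|U(x)|\qquad(0<\rho\le1).
\end{equation}
Also, $T_r(x)\le2^{r-1}x^r$ for $x\ge1$, since $T_r$ has leading coefficient $2^{r-1}$ and its roots lie symmetrically in $(-1,1)$.

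\begin{lemma}[Product Inequality]\label{lem:product}
Let $Q=Q_1\otimes\dots\otimes Q_k$. Let $w_i\in L^\alpha(Q_i)$ be real with mean $1$, and put $m_i=\|w_i\|_\alpha\ge1$. Every $h$ of coordinate degree at most $r$ satisfies
\[
\Big|\bbE_Q\Big[h\prod_{i=1}^kw_i\Big]\Big|\le F(m)\,\|h\|_\beta
\]
for each of the following choices of $F$.
\begin{enumerate}
\item[(i)] If $\alpha\ge2$ and $0<\rho\le1$: $\;F(m)=T_r(1/\rho)\prod_i\big(1+\rho^2(m_i^2-1)\big)^{1/2}$.
\item[(ii)] If $\alpha=2$: $\;F(m)^2=S_r(m_1^2-1,\dots,m_k^2-1)$.
\item[(iii)] If $\alpha<2$: $\;F(m)^\alpha=2^{r(2-\alpha)}\mu_0\,S_r(\mu_1,\dots,\mu_n)$. Here $B_0,\dots,B_n$ is any partition of $[k]$, with $B_0$ possibly empty, and $\mu_j=\prod_{i\in B_j}m_i^\alpha$.
\item[(iv)] For any $\alpha>1$: $\;F(m)=\prod_im_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For complex $\zeta$ let
\[
g(\zeta)=\bbE_Q\Big[h\prod_i(1-\zeta+\zeta w_i)\Big].
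\]
Every factor has mean $1$, so in each summand of $h$ the unused coordinates integrate out. Hence $g$ is a polynomial of degree at most $r$ with real coefficients. We need to bound $g(1)$.

Take $\zeta=\zeta(\varphi)=(1+e^{-2\rmi\varphi})/2$. Then $\zeta=e^{-\rmi\varphi}\cos\varphi$ and $1-\zeta=\rmi e^{-\rmi\varphi}\sin\varphi$. As $w_i$ is real,
\[
|1-\zeta+\zeta w_i|^2=\sin^2\varphi+w_i^2\cos^2\varphi .
\]
Because $\alpha\ge2$, the triangle inequality in $L^{\alpha/2}$ applies, and gives
\[
\|1-\zeta+\zeta w_i\|_\alpha^2\le\sin^2\varphi+m_i^2\cos^2\varphi=1+(m_i^2-1)\cos^2\varphi .
\]
By H\"older's inequality and independence,
\begin{equation}\label{eq:circle}
|g(\zeta(\varphi))|\le\|h\|_\beta\prod_i\big(1+(m_i^2-1)\cos^2\varphi\big)^{1/2}.
\end{equation}
Write $g(\zeta(\varphi))=\sum_{j=0}^rb_je^{-2\rmi j\varphi}$, where the $b_j$ are real, and let $U=\sum_{j=0}^rb_jT_{|r-2j|}$. This is a real polynomial of degree at most $r$, and
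\[
U(\cos\varphi)=\operatorname{Re}\big[e^{\rmi r\varphi}g(\zeta(\varphi))\big],\qquad U(1)=g(1).
\]
By~\eqref{eq:circle}, $|U(x)|\le\|h\|_\beta\prod_i(1+\rho^2(m_i^2-1))^{1/2}$ whenever $|x|\le\rho$. Now~\eqref{eq:cheb} gives (i).

(ii) This is the orthogonality argument of~\cite{Kunisky}. Expand $\prod_iw_i=\sum_I\prod_{i\in I}(w_i-1)$. A term with $|I|>r$ integrates to zero against each summand of $h$, since it has a centered factor on which that summand does not depend. The remaining terms are orthogonal, and their squared norms add up to $F(m)^2$. Apply the Cauchy--Schwarz inequality.

(iii) Let $R_j=\prod_{i\in B_j}w_i$, so that $\bbE_Q[R_j]=1$ and $\|R_j\|_\alpha^\alpha=\mu_j$. A set of at most $r$ coordinates meets at most $r$ blocks. The expansion used in (ii) therefore gives
\[
\bbE_Q\Big[h\prod_iw_i\Big]=\bbE_Q[hR_0Y],\qquad Y=\sum_{J\subseteq[n],\,|J|\le r}\ \prod_{j\in J}(R_j-1).
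\]
We bound $Y$ by interpolation, as in a standard proof of inequalities of von Bahr--Esseen type. Let $E_j$ be the operator that integrates out block $B_j$, and let
\[
\Delta_J=\prod_{j\in J}(\mathrm{Id}-E_j)\prod_{j\in[n]\setminus J}E_j .
\]
Consider the linear map $(f_J)_{|J|\le r}\mapsto\sum_J\Delta_Jf_J$. From $\ell^1(L^1)$ to $L^1$ its norm is at most $2^r$. From $\ell^2(L^2)$ to $L^2$ its norm is at most $1$, because the $\Delta_J$ are orthogonal projections with mutually orthogonal ranges. By the Riesz--Thorin theorem, its norm from $\ell^\alpha(L^\alpha)$ to $L^\alpha$ is at most $2^{r(2/\alpha-1)}$.

The image of the family $f_J=\prod_{j\in J}R_j$ is $Y$. Hence $\|Y\|_\alpha^\alpha\le2^{r(2-\alpha)}S_r(\mu_1,\dots,\mu_n)$. Since $R_0$ is independent of $Y$, H\"older's inequality gives (iii).

(iv) This is H\"older's inequality together with independence.
\end{proof}

\begin{lemma}\label{lem:transfer}
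Let $\calH_1,\dots,\calH_k$ be as in Definition~\ref{def:degree}, and suppose $N^{\calH_i}(P_i,Q_i)\le M_i<\infty$. Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$. Then $N^{\calH^{(r)}}(P,Q)\le F(M)$ for every $F$ in Lemma~\ref{lem:product}.
\end{lemma}

\begin{proof}
Take $w_i$ and $\delta_i$ from Lemma~\ref{lem:dual}(c), and let $m_i=\|w_i\|_\alpha$. Then $m_i^\alpha+\delta_i\le M_i^\alpha$.

Suppose $r\ge2$. The classes are linear spaces, so by independence $\bbE_P[h]=\bbE_Q[h\prod_iw_i]$ for each product $h=\prod_{i\in I}h_i$, and hence for all $h\in\calH^{(r)}$. Lemmas~\ref{lem:dual}(b) and~\ref{lem:product} give $N^{\calH^{(r)}}(P,Q)\le F(m)\le F(M)$.

Suppose $r=1$, and let $g=\sum_ig_i$ with $g_i\in(\alpha-1)\calH_i$. Summing~\eqref{eq:witness} over $i$ gives
\[
\alpha\bbE_P[g]\le\alpha\bbE_Q\Big[g\prod_iw_i\Big]+\sum_i\delta_i\le\alpha F(m)\|g\|_\beta+\sum_i\delta_i .
\]
By Lemma~\ref{lem:dual}(a) and~\eqref{eq:young},
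\begin{equation}\label{eq:slack}
N^{\calH^{(1)}}(P,Q)^\alpha\le F(m)^\alpha+\sum_i(M_i^\alpha-m_i^\alpha).
\end{equation}
The right side is at most $F(M)^\alpha$ provided that $\partial(F^\alpha)/\partial m_i\ge\alpha m_i^{\alpha-1}$ on $[1,\infty)^k$. In cases (ii)--(iv) this holds because $F^\alpha$ is affine in $m_i^\alpha$ with slope at least $1$. In case (i), the factors with index other than $i$ are at least $1$, so
\[
\frac{\partial(F^\alpha)}{\partial m_i}\ge\alpha\rho^{2-\alpha}m_i(1-\rho^2+\rho^2m_i^2)^{\alpha/2-1}
\ge\alpha\rho^{2-\alpha}m_i(\rho m_i)^{\alpha-2}=\alpha m_i^{\alpha-1}. \qedhere
\]
\end{proof}

\section{Composition}\label{app:composition}

In this appendix $M_i=e^{\epsilon_i/\beta}$, so that $v_i=M_i^p-1$.

\subsection{Upper Bounds}

\begin{proof} (Of Theorem~\ref{thm:main}, upper bound.)
Fix neighbors $D,D'$. Let $P_i=A_i(D)$, $Q_i=A_i(D')$ and $N=N^{\calH^{(r)}}(P,Q)$. We apply Lemma~\ref{lem:transfer}. Choice (iv) gives $\beta\log N\le\sum_i\epsilon_i$. It remains to show that $N^p\le C\,S_r(v)$. For $\alpha=2$ this is choice (ii).

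\emph{Case $\alpha>2$.} Choice (i) with $\rho^2=\lambda$ gives
\begin{equation}\label{eq:lambda}
N^2\le4^{r-1}\lambda^{-r}\prod_i(1+\lambda v_i)\qquad(0<\lambda\le1).
\end{equation}
If $r=1$, put $V=\sum_iv_i$ and $\lambda=\min(1,1/V)$. Then $N^2\le e^{\lambda V}/\lambda\le e\max(1,V)\le e\,S_1(v)$.

For general $r$, let $K_\lambda$ be a sum of independent Bernoulli variables with means $\lambda v_i/(1+\lambda v_i)$. Then
\[
\Pr(K_\lambda=j)=\frac{\lambda^j\sum_{|I|=j}\prod_{i\in I}v_i}{\prod_i(1+\lambda v_i)} .
\]
If $\bbE K_1\le r$, Markov's inequality gives $\Pr(K_1\le r)\ge1/(r+1)$, which says that $\prod_i(1+v_i)\le(r+1)S_r(v)$. Otherwise, choose $\lambda\in(0,1)$ with $\bbE K_\lambda=r$. By Markov's inequality $\Pr(K_\lambda\le2r-1)\ge1/2$, so some value has probability at least $1/(4r)$. Darroch's theorem~\cite{Darroch} states that if a sum of independent Bernoulli variables has an integer mean, then that mean is its most likely value. Hence $\Pr(K_\lambda=r)\ge1/(4r)$, which implies $\lambda^{-r}\prod_i(1+\lambda v_i)\le4r\,S_r(v)$. In both situations~\eqref{eq:lambda} gives $N^2\le r4^rS_r(v)$.

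\emph{Case $\alpha<2$.} Let $t_i=\log M_i^\alpha=\log(1+v_i)\le v_i$. Put each index with $v_i\ge1$ in a block of its own; for such a block $M_i^\alpha\le2v_i$. The other indices have $t_i<\log2$. Group them greedily into blocks whose totals $\tau=\sum t_i$ lie in $[\log2,2\log2)$, leaving a remainder $B_0$ with total less than $\log2$. On that interval $e^\tau\le2\tau/\log2\le3\tau$, by convexity and equality at the endpoints.

Evaluating the $\mu_j$ of choice (iii) at $m=M$, we thus have $\mu_0\le2$, and $\mu_j\le3\sum_{i\in B_j}v_i$ for $j\ge1$. The blocks are disjoint, so expanding the products gives $S_r(\mu_1,\dots,\mu_n)\le3^rS_r(v)$. Therefore $N^\alpha\le2\cdot6^rS_r(v)$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

In all of our examples the dataset is one private bit, and $A_i$ samples from $P_i$ or from $Q_i$ according to that bit. Privacy must therefore be checked in both directions.

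\begin{proof} (Of Theorem~\ref{thm:main}, lower bound.)
Let $\calH_i=\lin$ on $\bbR$.

\emph{Case $\alpha\ge2$.} Let $Q_i$ be the law on $\{-1,1\}$ with mean $1/M_i$, and let $P_i$ be uniform on $\{M_i-2,M_i+2\}$. Define
\[
w_i(x)=M_ix,\qquad w_i'(x)=1-\tfrac14(M_i-1/M_i)(x-M_i).
\]
Checking $h=1$ and $h=x$ shows that $\bbE_{P_i}[h]=\bbE_{Q_i}[w_ih]$ and $\bbE_{Q_i}[h]=\bbE_{P_i}[w_i'h]$ for affine $h$. On the support of $Q_i$ we have $|w_i|=M_i$. On the support of $P_i$ we have $|w_i'|\le1+(M_i-1/M_i)/2\le M_i$. By H\"older's inequality and Lemma~\ref{lem:dual}(b), $A_i$ has parameter $\epsilon_i$.

Let $\xi_i=M_ix_i-1$. Then $\bbE_Q[\xi_i]=0$ and $\bbE_Q[\xi_i^2]=\bbE_P[\xi_i]=v_i$. The function $h=\sum_{|I|\le r}\prod_{i\in I}\xi_i$ lies in $\calH^{(r)}$. It has $\bbE_P[h]=S_r(v)$, and $\|h\|_\beta\le\|h\|_2=S_r(v)^{1/2}$ because $\beta\le2$. Hence $N^{\calH^{(r)}}(P,Q)^2\ge S_r(v)$.

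\emph{Case $\alpha<2$.} For large $L$, let $Q_i$ and $P_i$ be the laws on $\{0,1\}$ with means $v_iL^{-\alpha}$ and $v_iL^{1-\alpha}$. Then
\[
\bbE_{Q_i}[(P_i/Q_i)^\alpha]\le1+v_i=M_i^\alpha,\qquad\bbE_{P_i}[(Q_i/P_i)^\alpha]\to1\quad(L\to\infty).
\]
So for large $L$, $A_i$ has parameter $\epsilon_i$ even against unrestricted adversaries. Take
\[
h=\sum_{|I|\le r}L^{(\alpha-1)|I|}\prod_{i\in I}x_i ,
\]
for which $\bbE_P[h]=S_r(v)$. Under $Q$, the outcome with support $J$ has probability $(1+o(1))L^{-\alpha|J|}\prod_{i\in J}v_i$. At that outcome, $h^\beta$ equals $(1+o(1))L^{\alpha|J|}$ if $|J|\le r$, and is $O(L^{\alpha r})$ otherwise. Thus $\|h\|_\beta^\beta\to S_r(v)$, and $\bbE_P[h]/\|h\|_\beta\to S_r(v)^{1/\alpha}$.
\end{proof}

The first example can be made mutually absolutely continuous. Replace $(P_i,Q_i)$ by $(1-\theta)(P_i,Q_i)+\theta(Q_i,P_i)$. Privacy is preserved because $N^\alpha$ is jointly convex, by Lemma~\ref{lem:dual}(a), and the ratio $\bbE_P[h]/\|h\|_\beta$ is continuous as $\theta\to0$.

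\subsection{The Constant Term}

\begin{proof} (Of Theorem~\ref{thm:asymptotic}.)
Put $M=e^{\epsilon/\beta}$, $v=M^2-1$ and $V=kv$. We must show that the worst-case value of $N^{\calH^{(r)}}$ is $(1+o(1))V^{r/2}/c_{r,\beta}$. For $\alpha=2$ this follows from Theorem~\ref{thm:main}, so assume $\alpha>2$.

\emph{Lower bound.} Use the first example of Appendix~\ref{app:lower}. Let $Z=V^{-1/2}\sum_i\xi_i$, and let $\pi$ be a monic polynomial attaining $c_{r,\beta}$. On $\{-1,1\}^k$, the function $\pi(Z)$ agrees with a multi-affine polynomial $h$ of degree at most $r$, and $h\in\calH^{(r)}$. Under $Q$ the $\xi_i$ are bounded and i.i.d., so $Z$ converges in law to $G$ and each of its moments stays bounded. Hence $\|h\|_\beta\to c_{r,\beta}$.

Also, $\bbE_P[h]=\bbE_Q[h\prod_iw_i]=\bbE_Q[\pi(Z)\prod_iw_i]$. In the expansion of $\bbE_Q[(\sum_i\xi_i)^j\prod_iw_i]$, each term with $j$ distinct indices equals $v^j$. The other $O(k^{j-1})$ terms are bounded independently of $k$. So $\bbE_Q[Z^j\prod_iw_i]=(1+o(1))V^{j/2}$ for $j\le r$, and $\bbE_P[h]=(1+o(1))V^{r/2}$.

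\emph{Upper bound.} Let $F_k$ be the supremum of $|\bbE_Q[h\prod_iw_i]|$ over all products $Q$ of $k$ distributions, all real $w_i$ with mean $1$ and $\|w_i\|_\alpha\le M$, and all $h$ of coordinate degree at most $r$ with $\|h\|_\beta\le1$. The proof of Lemma~\ref{lem:transfer}, up to~\eqref{eq:slack} and with $F_k$ in place of $F(m)$, gives $(N^{\calH^{(r)}})^\alpha\le F_k^\alpha+kM^\alpha$. Since $\alpha>2$, the last term is $o(V^{r\alpha/2})$. It is therefore enough to prove that
\[
\limsup_k F_k/V^{r/2}\le1/c_{r,\beta}.
\]

Take a sequence of instances, with test functions $h_k$, along which this limit superior is achieved. Suppressing the dependence on $k$, put
\[
\eta_i=\frac{w_i-1}{\sqrt V},\qquad Z=\sum_i\eta_i,\qquad\Pi(z)=\prod_i(1+z\eta_i),\qquad g_k(z)=\bbE_Q[h_k\Pi(z)].
\]
As before, $g_k$ is a real polynomial of degree at most $r$. The quantity to be bounded is $|g_k(\sqrt V)|$. We have $\bbE\eta_i^2\le(M^2-1)/V=1/k$, so after passing to a subsequence $\sum_i\bbE\eta_i^2\to\sigma^2$ for some $\sigma\in[0,1]$. With $q=\min(\alpha,4)>2$, the bound $\|\eta_i\|_\alpha\le(M+1)/\sqrt V$ gives
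\begin{equation}\label{eq:lyap}
\sum_i\big(\bbE|\eta_i|^q+\bbE|\eta_i|^\alpha\big)\to0 .
\end{equation}

\emph{Step 1: the product is close to an exponential.} By~\eqref{eq:lyap} and Lyapunov's central limit theorem, $Z$ converges in law to $\sigma G$. Also, $\max_i|\eta_i|\to0$ in probability. The von Bahr--Esseen inequality~\cite{vBE} states that $\bbE|\sum_iY_i|^s\le2\sum_i\bbE|Y_i|^s$ for independent centered $Y_i$ and $1\le s\le2$. With $Y_i=\eta_i^2-\bbE\eta_i^2$ and $s=q/2$, it shows that $\sum_i\eta_i^2\to\sigma^2$ in probability. Fix a real $t$. From $\log(1+\rmi y)=\rmi y+y^2/2+O(|y|^3)$ we obtain
\begin{equation}\label{eq:exp}
\Pi(\rmi t)-e^{\rmi tZ+t^2\sigma^2/2}\to0
\end{equation}
in probability. Next, for all real $y$,
\[
(1+t^2y^2)^{\alpha/2}=1+\tfrac\alpha2t^2y^2+O_{t,\alpha}(|y|^q+|y|^\alpha).
\]
By independence, \eqref{eq:lyap} and $\bbE\eta_i^2\le1/k$, it follows that $\bbE|\Pi(\rmi t)|^\alpha\to e^{\alpha t^2\sigma^2/2}$. By~\eqref{eq:exp}, the nonnegative variables $|\Pi(\rmi t)|^\alpha$ converge in probability to this same constant. They are therefore uniformly integrable, and~\eqref{eq:exp} holds in $L^\alpha$. H\"older's inequality now gives
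\[
g_k(\rmi t)-e^{t^2\sigma^2/2}\,\bbE_Q[h_ke^{\rmi tZ}]\to0 .
\]
In particular, the $g_k$ are bounded at $r+1$ distinct points. Along a further subsequence their coefficients converge to those of a real polynomial $g(z)=\sum_{j=0}^ra_jz^j$. Then $g_k(\sqrt V)/V^{r/2}\to a_r$, and
\begin{equation}\label{eq:fourier}
\bbE_Q[h_ke^{\rmi tZ}]\to e^{-t^2\sigma^2/2}g(\rmi t)\qquad\text{for all real }t.
\end{equation}

\emph{Step 2: bounding $a_r$.} If $\sigma=0$, then~\eqref{eq:fourier} gives $|g(\rmi t)|\le1$ for all $t$, so $a_r=0$. Suppose $\sigma>0$. Let $H_j$ be the monic Hermite polynomials, which satisfy $\bbE[H_j(G)e^{zG}]=z^je^{z^2/2}$, and put $\phi=\sum_ja_j\sigma^{-j}H_j$. The limit in~\eqref{eq:fourier} equals $\bbE[\phi(G)e^{\rmi t\sigma G}]$. So for every finite linear combination $\psi$ of the functions $x\mapsto e^{\rmi tx}$,
\[
\big|\bbE[\phi(G)\psi(\sigma G)]\big|=\lim_k\big|\bbE_Q[h_k\psi(Z)]\big|\le\lim_k\|\psi(Z)\|_\alpha=\big(\bbE|\psi(\sigma G)|^\alpha\big)^{1/\alpha}.
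\]
Here the second step is H\"older's inequality, and the third holds because $\psi$ is bounded and continuous. Such $\psi$ are dense in $L^\alpha$ of a Gaussian measure, by the Hahn--Banach theorem and uniqueness of Fourier transforms. Hence $\bbE|\phi(G)|^\beta\le1$. The coefficient of $x^r$ in $\phi$ is $a_r\sigma^{-r}$, so $|a_r|\le\sigma^r/c_{r,\beta}\le1/c_{r,\beta}$.
\end{proof}

\subsection{Adaptive Composition}

\begin{proof} (Of Theorem~\ref{thm:adaptive}.)
(a) Let $y_1$ be uniform on $\{-1,1\}$ under $D$, and equal to $0$ under $D'$. The two laws have the same mean. Hence, in either order, $\bbE_P[h]=\bbE_Q[h]$ for affine $h$, and the restricted divergence equals that of $Q$ from itself, which is $0$. Let $y_2=y_1^2$. This step ignores the data, so it also has parameter $0$. But $y_2=1$ under $D$ and $y_2=0$ under $D'$. The test function $\lambda y_2$ gives the value $\lambda-f^*(0)$, which is unbounded in $\lambda$. The argument applies equally to KL, for which $f^*(0)=1/e$.

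(b) We use induction on $k$, the case $k=1$ being the hypothesis. Let $P$ and $Q$ be the laws of the transcript under neighbors $D$ and $D'$, and write $y=(y_1,\dots,y_{k-1})$. For $h\in\calH^{(1)}$ let $g(y)=\bbE[h(y,A_k(D,y))]$. By assumption, $g\in\calH_1+\dots+\calH_{k-1}$. For each $y$ the function $h(y,\cdot)$ lies in $\calH_k$, so Lemma~\ref{lem:dual}(b) gives
\[
|g(y)|^\beta\le M_k^\beta\,\bbE|h(y,A_k(D',y))|^\beta .
\]
Integrating over $y$ under $Q$ yields $\|g\|_\beta\le M_k\|h\|_\beta$. By the induction hypothesis,
\[
|\bbE_P[h]|=|\bbE_P[g]|\le M_1\cdots M_{k-1}\|g\|_\beta\le M_1\cdots M_k\|h\|_\beta .
\]

(c) Let $x_j$ be a fresh randomized response to the private bit, with laws $P_j$ and $Q_j$. Choose the flip probability so that the unrestricted R\'enyi divergence, which is the same in both directions, equals $\epsilon_j$. With $\ell_j=P_j/Q_j$, this says that $\bbE_{Q_j}[\ell_j^\alpha]=M_j^\alpha$. Set $y_0=1$ and release $y_j=y_{j-1}\,\ell_j(x_j)^{\alpha-1}$.

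For a fixed history, $y_j$ is a function of $x_j$, so the $j$-th step has parameter $\epsilon_j$. Its mean is linear in $y_{j-1}$, so the adaptivity is capacity bounded. Finally, $\bbE_P[y_k]=\bbE_Q[y_k^\beta]=\prod_jM_j^\alpha$. The linear test function $y_k$ therefore has $\bbE_P[y_k]/\|y_k\|_\beta=\prod_jM_j$.
\end{proof}

\section{Mechanisms}\label{app:mechanisms}

\begin{proof} (Of Theorem~\ref{thm:noise}.)
Let $P$ and $Q$ be the laws of $X+u$ and $X$, and let $h(x)=b+\langle a,x\rangle$. We begin with a standard comparison for Gaussian mixtures (see~\cite{ENT}). Write $X_i=\sqrt{\tau_i}\,G_i$, where the $G_i$ are independent standard Gaussians and the $\tau_i$ are i.i.d.\ and independent of them. The $\tau_i$ are exponential in the Laplace case and constant in the Gaussian case. Concavity of the square root gives
\[
\bbE|\langle a,X\rangle|=\bbE|G|\cdot\bbE\Big(\sum_ia_i^2\tau_i\Big)^{1/2}\ge|a|_2\,\bbE|G|\,\bbE\sqrt{\tau_1}=|a|_2\,\bbE|X_1|=:s .
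\]
Let $R$ be a uniform random sign. The function $y\mapsto\bbE|b+yR|^\beta$ is convex and even, hence nondecreasing for $y\ge0$. Since $\langle a,X\rangle$ is symmetric, Jensen's inequality gives $\|h\|_\beta^\beta\ge\bbE\big||b|+sR\big|^\beta$. Therefore
\[
|\bbE_P[h]|\le|b|+|a|_2|u|_2=|b|+st=\bbE\big[(|b|+sR)(1+tR)\big]\le\|h\|_\beta\,\Psi_\alpha(t)^{1/\alpha},
\]
where the last step is H\"older's inequality. Lemma~\ref{lem:dual}(b) gives the upper bound.

For $\alpha\ge2$, take $h=1+\langle u,x\rangle/\bbE X_1^2$. Then $\bbE_P[h]=\|h\|_2^2=1+|u|_2^2/\bbE X_1^2$ and $\|h\|_\beta\le\|h\|_2$, which gives the lower bound. For both noise distributions $\bbE X_1^2\le2(\bbE|X_1|)^2$, so the lower bound is at least $\frac\beta2\log(1+t^2/2)$. The upper bound is at most $\frac\beta2\log\big((1+t)^2\big)$. Since $(1+t)^2\le3(1+t^2/2)$ and $\beta\le2$, the two differ by at most $\log3$.
\end{proof}

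\begin{proof} (Of Corollary~\ref{cor:matrix}.)
An affine function of the output is an affine function of $Ax/\|A\|_1+X$. Between neighbors this vector shifts by some $u$ with $|u|_1\le1$. By Lemma~\ref{lem:dual}(b),
\[
N^\lin(X+u,X)=\sup_{(a,b)\ne0}\frac{|b+\langle a,u\rangle|}{(\bbE|b+\langle a,X\rangle|^\beta)^{1/\beta}} .
\]
This is an even convex function of $u$, so its maximum over the $\ell_1$ ball is attained at a standard basis vector $e_j$. At $u=e_j$, setting $a_i=0$ for $i\ne j$ leaves the numerator unchanged. It does not increase the denominator, by Jensen's inequality conditionally on $X_j$. The maximum is therefore the one-dimensional value $e^{L_\alpha(\epsilon)/\beta}$, which Theorem~\ref{thm:noise} bounds with $t=\epsilon$. When $W=A=I$ the output is $x+X$ and the shift is $\pm e_j$, so this value is attained.
\end{proof}

\end{document}
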